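# Adaptive Caching Networks with Optimal Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ioannidis and Yeh gave a distributed, adaptive content placement algorithm whose expected caching gain is, in the limit, at least $1-1/e$ times the optimum. The number of adaptation periods in their bound grows polynomially with the size of the network. We show that it need only depend on path length. Suppose that requests travel at most $d$ hops, with $d$ known, and let $\rho_d=1-(1-1/d)^d>1-1/e$. For every fixed $\varepsilon>0$, our algorithm attains $(1-\varepsilon)\rho_d$ times the optimal gain, in expectation, after $O(\log d/\log\log d)$ periods. The only further loss is an additive sampling term, which is absent if rates are known and is inversely proportional to elapsed time under Poisson demand. We also prove matching worst-case lower bounds, counting one exchange along each request path per period. Any constant ratio requires $\Omega(\log d/\log\log d)$ periods. No ratio above $\rho_d$ is attainable in a number of periods independent of network size. For fixed $\varepsilon$, the sampling term is optimal up to a constant factor.

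## 1 Introduction

In a caching network, a request for an item follows a given path toward a node that stores the item permanently. The first node on the way that has a copy serves the request. The routing cost saved by these copies is the *caching gain*. The model covers information-centric networks, content delivery hierarchies and femtocell systems. In each of them, caches must choose their contents from local observations of an unknown demand.

Ioannidis and Yeh [1] showed that this can be done with a guarantee. Their algorithm works in periods. During a period, control messages travel up and down the request paths, and at its end every cache takes a projected gradient step. Their main result [1, Thm. 4] is that the limiting expected gain is at least $(1-1/e)\mathrm{OPT}$, where $\mathrm{OPT}$ is the gain of the best allocation.

Such a limit is useful if it is approached before the demand changes. For a network with node set $V$ and paths of at most $d$ hops, the rate proved in [1, Thm. 3] certifies a relative error $\varepsilon$ only after $\Omega(|V|^2/(d\varepsilon)^2)$ periods. This remains so even if each period is long enough to measure the demand exactly. We ask how many periods are actually needed, and we answer the question up to a constant factor for each fixed accuracy.

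Let $\rho_d=1-(1-1/d)^d$. Our contributions are as follows.

- **A convergence time that depends only on path length.** Given $d$ and $\varepsilon$, we construct a distributed, adaptive algorithm with the following guarantee under Poisson demand. For all $n>2k$, where $k=O\big(\varepsilon^{-5}\log(2/\varepsilon)\cdot\log d/\log\log d\big)$, the gain $F$ of its allocation in period $n$ satisfies
$$\mathbb E[F(X^{(n)})]\ \ge\ (1-\varepsilon)\rho_d\,\mathrm{OPT}-\frac{12\,WS\ln N}{\varepsilon\,nT}.$$
Here $T$ is the period length, $W$ the largest path cost, $S$ the total number of cache slots, and $N$ the catalog size (Theorem 4). The number $k$ does not depend on network size, degrees, catalog, capacities, weights or rates.

- **The time is optimal.** Every constant ratio requires $\Omega(\log d/\log\log d)$ periods, even with known rates and unlimited messages and computation (Theorem 1).

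- **The ratio is optimal for such algorithms.** For fixed $d\ge2$ and $\varepsilon$, exceeding $\rho_d+\varepsilon$ requires $\Omega(\log|V|)$ periods (Theorem 2).

- **The sampling term is optimal.** Even a centralized algorithm that aims only for ratio $1/2$ loses $\Omega(WS\ln N/(nT))$ on some instances (Theorem 5).

The constant $\rho_d$ is known from centralized algorithms [2, 3]. What is new is the time in which a network can reach it, and the fact that neither the time nor the constant can be improved in the above sense.

There are two main technical difficulties. First, the value of a cache slot can differ between nodes by arbitrary factors, so we cannot use a common gradient step size. Our caches only compare locally observed values with one another. Second, up to $d$ caches may choose the same item for the same request at once. Doubling their commitments cautiously from $1/d$ would take $\log d$ steps, which is too slow. We let commitments grow by a much larger factor, and show that a request can obstruct this growth only a few times.

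Section 2 discusses related work. Sections 3 and 4 present the model and its concave relaxation. Section 5 contains our results, and Section 6 concludes.

## 2 Related Work

Maximizing the caching gain is a coverage problem with one capacity constraint per cache. Pipage rounding solves it offline within a factor $\rho_d$ [2, 3]. The distributed algorithm of [1] was extended to joint routing and caching in [4]. For adversarial requests, Li et al. [5] gave a distributed policy with sublinear $(1-1/e)$-regret. Si Salem et al. [6] obtained the ratio $\rho_d$ online for a class of objectives that includes the caching gain. These are the closest successors of [1]. Their bounds are additive, decay as the inverse square root of the number of steps, and have constants that grow with the number of cache slots. Regret bounds are also known for bipartite networks [7] and trees [8]. We keep the stochastic demand of [1] and make no claim about adversarial sequences.

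Kuhn, Moscibroda and Wattenhofer [9] gave local algorithms for packing and covering programs. They also proved the lower bound for matchings that we use in Theorem 1 (see also [10]). Algorithms taking $O(\log\Delta/\log\log\Delta)$ rounds on graphs of degree $\Delta$ are known for approximate vertex cover and matching [11, 12, 13]. From [11, 12] we borrow the idea of balancing large multiplicative steps against a bounded number of steps that make additive progress. Our problem differs in that one copy serves many requests, and nothing bounds the number of requests or items at a cache. Parallel algorithms for submodular maximization over a matroid [14] apply to our objective. However, they use global coordination and a number of rounds that grows with the instance.

Three further ideas are borrowed. Keeping the most valuable past commitments, and admitting new ones only with a multiplicative margin, comes from allocation with free disposal [15] and streaming matching [16]. Our outer loop is a Frank–Wolfe iteration [17]. Theorem 2 uses indistinguishability under covering maps, which goes back to Angluin [18].

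## 3 Model

### 3.1 Caches and Requests

We use the model of [1]. The network is a symmetric directed graph $G(V,E)$ with edge weights $w_{uv}\ge0$. The catalog $\mathcal C$ consists of $N$ items of equal size. Each item is stored permanently at its designated sources.

We write $c_v$ for the number of slots that node $v$ has *in addition to* its permanent items, and set $S=\sum_vc_v$. The variable $x_{vi}\in\{0,1\}$ indicates that one of these slots holds item $i$. Throughout, indices $(v,i)$ range over pairs in which $v$ is not a source of $i$. The set of feasible allocations, assumed nonempty, is
$$\mathcal D_1=\Big\{X:\ x_{vi}\in\{0,1\},\ \sum_i x_{vi}=c_v\text{ for all }v\Big\}.$$

A request $(i,p)$ consists of an item $i$ and a simple path $p=(p_1,\dots,p_{|p|})$. The last node of $p$, and no other, is a source of $i$. Requests arrive as independent Poisson processes with rates $\lambda_{(i,p)}$. Every path has at most $d$ edges and cost $\sum_jw_{p_{j+1}p_j}\le W$, where $W>0$. For $d<16$, read $\log d/\log\log d$ as $1$.

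### 3.2 The Caching Gain

A *prefix* is a triple $a=(i,p,j)$, where $(i,p)$ is a request and $1\le j<|p|$. Its weight is $\omega_a=\lambda_{(i,p)}w_{p_{j+1}p_j}$. For a pair $e=(v,i)$, we write $e\sim a$ if $a$ concerns item $i$ and $v\in\{p_1,\dots,p_j\}$. Each prefix is thus incident to at most $d$ pairs. For a matrix $Y$, let $y(a)=\sum_{e\sim a}y_e$.

A response avoids the edge $(p_{j+1},p_j)$ exactly when $x(a)\ge1$. The caching gain and its optimum are therefore
$$F(X)=\sum_a\omega_a\min\{1,x(a)\},\qquad \mathrm{OPT}=\max_{X\in\mathcal D_1}F(X).$$

### 3.3 Periods and Rounds

As in [1], time is divided into synchronized periods of length $T$. Each period contains one *round* of communication. In a round, the nodes on each request path exchange information that they held when the round began. Each node then updates its state. A period of the algorithm of [1] is one such round.

For lower bounds on rounds we give the nodes more power. They have unique identifiers, private randomness and unlimited computation. Each node initially knows the item, path, weights and exact rate of every request through it. In a round, it learns the entire state of every node with which it shares a request path. It has no other knowledge of the topology or demand.

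## 4 Relaxation and Rounding

Let $\mathcal P=\{Y\ge0:\sum_iy_{vi}\le c_v\text{ for all }v\}$, and define
$$L(Y)=\sum_a\omega_a\min\{1,y(a)\},\qquad L^*=\max_{Y\in\mathcal P}L(Y)\ \ge\ \mathrm{OPT}.$$
Reducing entries larger than $1$ to $1$ does not change $L$, and increasing entries cannot decrease it. Hence $L^*$ is also the value of the relaxation solved in [1]. The following lemma is known.

**Lemma 1** ([1, 2, 19]). *Given their rows of $Y\in\mathcal P$, the nodes can sample $X\in\mathcal D_1$, without communication, so that $\mathbb E[F(X)]\ge\rho_dL(Y)$.*

*Proof.* Each node truncates its entries at $1$ and then increases them within $[0,1]$ until they sum to $c_v$. By [1, Lemma 2], it can sample exactly $c_v$ items with these marginals. Nodes sample independently. A prefix with $j$ nodes then contains a copy with probability
$$1-\prod_{e\sim a}(1-y_e)\ \ge\ 1-(1-y(a)/j)^j\ \ge\ \rho_j\min\{1,y(a)\}.$$
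The first inequality is AM–GM. The second holds because the middle expression is concave and nondecreasing in $y(a)\in[0,j]$. Finally, $\rho_j\ge\rho_d$. ∎

## 5 Distributed Adaptive Caching

### 5.1 Limits of Fast Adaptation

We first establish what no algorithm can do. We use the following result of Kuhn, Moscibroda and Wattenhofer [9], which concerns the LOCAL model. In that model, adjacent vertices exchange arbitrary messages in synchronous rounds.

> Fix $\beta>0$. A randomized LOCAL algorithm that finds, on every graph of maximum degree at most $\Delta$, a matching of expected size at least $\beta$ times the maximum needs $\Omega(\log\Delta/\log\log\Delta)$ rounds in the worst case.

**Theorem 1.** *Fix $\alpha\in(0,1]$. Suppose that an algorithm attains $\mathbb E[F(X)]\ge\alpha\,\mathrm{OPT}$ within $k$ rounds on all instances with paths of at most $d$ edges. Then $k=\Omega(\log d/\log\log d)$.*

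*Proof.* Let $H$ be a graph of maximum degree at most $d$ and maximum matching size $\nu$. For each non-isolated vertex $v$, create a cache with one slot, an item named $v$, and a source of that item with no free slots. Item $v$ is requested at rate $1$, along a path that visits the caches of all neighbors of $v$ and then the source. The network is the union of these paths. Edges leaving sources have weight $1$, and all others have weight $0$.

The gain is the number of vertices $v$ whose item is stored by a neighbor. Matched vertices can store each other's items, so $\mathrm{OPT}\ge2\nu$.

Vertex $v$ can simulate its cache and its source, and can relay all messages on the path of item $v$. Thus two LOCAL rounds on $H$ supply the initial information, and two more simulate each caching round.

Given the output $X$, each vertex $v$ whose item is stored by a neighbor selects one such neighbor $u$, forming an arc $(u,v)$. There are $F(X)$ arcs. Each vertex is the head of at most one arc and the tail of at most one. Color the vertices $0$ or $1$, independently and uniformly, and keep the arcs from color $0$ to color $1$. They form a matching of expected size $\mathbb E[F(X)]/4\ge\alpha\nu/2$. This takes $2k+O(1)$ LOCAL rounds, so the quoted result applies. ∎

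The next theorem shows that no number of rounds depending only on $d$ yields a ratio above $\rho_d$.

**Theorem 2.** *For every $d\ge2$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For every $k\ge1$ and every $k$-round algorithm, some instance with at most $C^k$ nodes and paths of $d$ edges has*
$$\mathbb E[F(X)]\le(\rho_d+\varepsilon)\,\mathrm{OPT}.$$

The proof is in Appendix A. Both constructions use the freedom of the model to choose arbitrary simple paths and nonnegative weights.

### 5.2 Averaged Bidding

We now give an algorithm that meets both bounds. We first describe it for given rates, each known to the node that issues the request. Measured rates are treated in Section 5.2.4.

#### 5.2.1 Algorithm Overview

Fix $\gamma\in(0,1/8]$ and set
$$B=\frac{18}{\gamma^2},\qquad \eta=\frac{\gamma^2}{2B},\qquad J=\Big\lceil\frac{\ln(1/\gamma)}{\eta}\Big\rceil,\qquad K=\max\big\{2,\lceil\sqrt{\ln d}\,\rceil\big\},$$
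$$R_1=1+\lceil\log_K(dB)\rceil,\qquad R_2=\lceil3K/\gamma\rceil,\qquad R=R_1+R_2.$$

The algorithm has two levels. The inner procedure, BID, takes prefix weights $u_a\ge0$. It returns a fractional allocation that is nearly optimal for these weights, provided each prefix is credited for up to $2B$ copies rather than one. It is essential that $B$ does not depend on $d$.

The outer procedure removes this excess credit. It calls BID repeatedly, discounts the prefixes that are already well served, and averages the results. The discount is the derivative of the concave function
$$\phi(s)=\begin{cases}s,&0\le s\le1,\\ 1+\gamma\big(1-e^{-(s-1)/\gamma}\big),&s>1.\end{cases}$$

> **Algorithm 1: AVERAGED BIDDING**
>
> Set $\bar Y=0$ and $s_a=0$ for all prefixes $a$. Repeat $J$ times:
>
> 1. Compute $Y=\mathrm{BID}(u)$, where $u_a=\omega_a\phi'(s_a)$.
> 2. Set $\bar Y\leftarrow(1-\eta)\bar Y+\eta Y$.
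> 3. Set $s_a\leftarrow(1-\eta)s_a+\eta\min\{2B,y(a)\}$ for all $a$.
>
> Return $\bar Y$.

Procedure BID involves only nodes with $c_v\ge1$, and only those of their pairs that are incident to some prefix. It maintains three kinds of state, all reset at each call.

**Offers.** Each pair $e=(v,i)$ has an offer $q_e$, initially $0$. This is the amount of item $i$ that $v$ tentatively adds in a step. A pair is *active* until it is permanently *retired*.

**Levels.** Each prefix has a level $h_a$, initially $0$, which accumulates the offers made to it. It is *open* while $h_a<B$, and *closed* afterwards.

**Ledgers.** Each node keeps a ledger of entries. An entry has an item, a *mass*, and a *value* per unit of mass. Initially the ledger holds one dummy entry of mass $c_v$ and value $0$. The *cutoff* $\theta_v$ is the largest $\theta$ such that the entries of value at least $\theta$ have total mass at least $c_v$. The cutoff never decreases, and at all times
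$$\text{the entries of value greater than }\theta_v\text{ have total mass less than }c_v.\tag{1}$$

> **Algorithm 2: BID$(u)$**
>
> Repeat the following step $R$ times.
>
> 1. *Probe.* For each active $e=(v,i)$, let $q_e^+=\min\{c_v,\max\{Kq_e,1/d\}\}$. Call an open prefix $a$ *light* if $\sum_{\text{active }e\sim a}q_e^+\le B$. Let $b_e=\sum_{\text{light }a\sim e}u_a$.
> 2. *Raise.* Each node $v$ lists its active pairs with $b_e>(1+\gamma)\theta_v$, in decreasing order of $b_e$. It *raises* them in this order, setting $q_e\leftarrow q_e^+$. It stops when the new offers of the raised pairs total at least $c_v$, or when the list ends. Its other active pairs *wait*, keeping their offers.
> 3. *Evaluate.* Let $m_a=\sum_{\text{active }e\sim a}q_e$. Let $\kappa_a=\min\{1,B/m_a\}$ if $a$ is open, with $B/0=\infty$, and $\kappa_a=0$ otherwise. Let $t_e=\sum_{a\sim e}u_a\kappa_a$. Then set $h_a\leftarrow h_a+m_a$.
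> 4. *Record.* For each active $e=(v,i)$, node $v$ adds an entry with item $i$, mass $q_e$ and value $t_e$. It then recomputes $\theta_v$ and retires its active pairs with $t_e\le(1+\gamma)\theta_v$.
>
> Finally, each node keeps the $c_v$ units of mass of highest value, splitting an entry if necessary. Return $Y$, where $y_{vi}$ is the mass kept for item $i$.

Both algorithms are deterministic and return matrices in $\mathcal P$.

#### 5.2.2 Distributed Implementation

Node $p_j$ stores $s_a$ and $h_a$ for the prefix $a=(i,p,j)$. The quantities $b_e$ and $t_e$ both have the form $\sum_{a\sim e}f_a(z(a))$. Here each node holds its own row of $z$, and $p_j$ can evaluate $f_a$ once it knows the rate of the request.

One round computes all such sums. For each request $(i,p)$, a control message carries the rate and a running sum of the $z_{vi}$ toward the source. Node $p_j$ thereby learns $z(a)$. On the way back, $p_j$ adds $f_a(z(a))$ to a counter and reads the result. Adding these readings over the requests for $i$ gives the required sum at each node.

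A step of BID therefore takes two rounds. Line 3 of Algorithm 1 takes one more. The total is
$$k=J(2R+1)=O\Big(\gamma^{-5}\log\frac1\gamma\cdot\frac{\log d}{\log\log d}\Big)\tag{2}$$
rounds. As in [1], a control message carries the identity of its request and a constant number of real values. Unlike in [1], a node also stores a constant number of values for each request type through it, and each type sends one control message per round.

#### 5.2.3 Analysis of the Bidding Procedure

Superscripts denote steps. In particular, $\theta_v^r$ is the cutoff after step $r$, and from now on $\theta_v=\theta_v^R$. Let $o_e^r$ be the total $u$-weight of the prefixes incident to $e$ that are open after step $r$.

Offers never decrease, and $q_e\le q_e^+$. A prefix that is light in step $r$, or still open after it, has $m_a^r\le B$ and hence $\kappa_a^r=1$. A prefix that is closed after step $r$ contributes nothing later. So, in the steps in which $e$ is active,
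$$b_e^r\le t_e^r,\qquad t_e^{r+1}\le o_e^r\le t_e^r.\tag{3}$$

We first show that, at the end, no item is worth much more than the cutoff on the prefixes that remain open.

**Lemma 2.** *Every pair $e=(v,i)$ satisfies $o_e^R\le(1+\gamma)^2\theta_v$.*

*Proof.* If $e$ is retired in step $r$, then $o_e^R\le o_e^r\le t_e^r\le(1+\gamma)\theta_v$. Suppose therefore that $e$ is never retired.

*The pair is raised at most $R_1$ times.* After $R_1$ raises, its offer is
$$\min\{c_v,K^{R_1-1}/d\}\ge\min\{c_v,B\}.$$
An offer of $c_v$ would make the new cutoff at least $t_e$ and retire the pair. So the offer is at least $B$, and it closes all incident prefixes. In later steps $b_e=0$, and $e$ is not raised. Consequently, $e$ waits in at least $R_2$ steps.

*If $e$ waits in step $r$, then $b_e^r\le(1+\gamma)\theta_v$.* This is immediate if $e$ was not on the list. Otherwise, the pairs raised before it have total offer at least $c_v$. By (3), their entries have value at least $b_e^r$. Hence $\theta_v^r\ge b_e^r$.

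*A prefix that is open at the end fails to be light in fewer than $2K$ steps.* It is incident to at most $d$ pairs, so in any such step
$$B<\sum_{\text{active }e'\sim a}q_{e'}^+\le Km_a+1.$$
Its level therefore grows by more than $(B-1)/K\ge B/(2K)$ in that step, while its final level is below $B$.

Now sum $b_e^r$ over $R_2$ steps in which $e$ waits. Every prefix counted in $o_e^R$ is light in at least $R_2-2K$ of them, so
$$(R_2-2K)\,o_e^R\le R_2(1+\gamma)\theta_v.$$
The lemma follows because $R_2/(R_2-2K)\le(1-2\gamma/3)^{-1}\le1+\gamma$. ∎

A prefix may have been closed by entries that are later discarded. To control this, call the product of an entry's mass and value its *worth*. Let $E_v$ be the worth of the whole ledger of $v$, and $Q_v$ the worth of the part that is kept.

**Lemma 3.** *For every node, $Q_v\ge c_v\theta_v$ and $E_v\le9Q_v/\gamma$.*

*Proof.* All kept mass has value at least $\theta_v$, which gives the first claim. By (1), the entries of value greater than $\theta_v$ are all kept, so their worth is at most $Q_v$. This proves the second claim if $\theta_v=0$. Assume that $\theta_v>0$.

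Classify the non-dummy entries by what happened to their pair in the step that created them:

- class I: the pair was not retired;
- class II: the pair was raised and then retired;
- class III: the pair waited and was then retired.

Write $E_{\rm I},E_{\rm II},E_{\rm III}$ for the worths of the three classes.

A pair has at most one entry of class III. If it was created in the first step, its mass is zero. Otherwise, the previous entry of the pair is of class I, has the same mass, and by (3) has at least the same value. Thus $E_{\rm III}\le E_{\rm I}$.

Next, fix a band of values $(\tau,(1+\gamma)\tau]$ with $\tau>0$.

Let $r$ be the last step that creates a class I entry in the band, if there is one. Its pair is not retired, so $\theta_v^r<\tau$. By (1), the class I entries in the band have total mass less than $c_v$.

Now let $r$ be the last step that creates a class II entry in the band, if there is one. Its pair satisfies $(1+\gamma)\theta_v^{r-1}<b_e^r\le t_e^r$, so $\theta_v^{r-1}<\tau$. By (1), the entries in the band from earlier steps have mass less than $c_v$. The pairs raised in step $r$ have total offer less than $2c_v$, because each offer is at most $c_v$. So the class II entries in the band have mass less than $3c_v$.

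The bands with $\tau=\theta_v(1+\gamma)^{-j}$, $j\ge1$, cover $(0,\theta_v]$. Their upper endpoints sum to $(1+1/\gamma)\theta_v$. Therefore
$$E_{\rm I}\le Q_v+(1+1/\gamma)Q_v,\qquad E_{\rm II}\le Q_v+3(1+1/\gamma)Q_v.$$
We conclude that $E_v\le2E_{\rm I}+E_{\rm II}\le(8+5/\gamma)Q_v\le9Q_v/\gamma$. ∎

Together, the two lemmas give the guarantee of BID.

**Lemma 4.** *For all weights $u\ge0$ and all $Y^*\in\mathcal P$, the output $Y$ of $\mathrm{BID}(u)$ satisfies*
$$\sum_au_a\min\{1,y^*(a)\}\le(1+3\gamma)\sum_au_a\min\{2B,y(a)\}.$$

*Proof.* Let $Q=\sum_vQ_v$ and $\Gamma_a=\sum_r\kappa_a^rm_a^r$. Thus $\Gamma_a$ is the sum of $\min\{m_a^r,B\}$ over the steps that $a$ enters open. It is at most $2B$, and it is at least $B$ if $a$ ends closed. By the definition of $t_e$, we have $\sum_vE_v=\sum_au_a\Gamma_a$. Lemma 3 now gives
$$\sum_{a\text{ closed}}u_a\le\frac{9Q}{\gamma B}=\frac\gamma2\,Q.$$
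Treating closed and open prefixes separately, and applying Lemmas 2 and 3, we get
$$\sum_au_a\min\{1,y^*(a)\}\le\frac\gamma2Q+\sum_ey_e^*o_e^R\le\frac\gamma2Q+(1+\gamma)^2\sum_vc_v\theta_v\le(1+3\gamma)Q.$$

It remains to bound $Q$. Let $\tilde m_a^r\le m_a^r$ be the kept mass of the entries created in step $r$ by pairs incident to $a$. Then
$$Q=\sum_au_a\sum_r\kappa_a^r\tilde m_a^r.$$
The inner sum is at most $\Gamma_a\le2B$. It is also at most $\sum_r\tilde m_a^r=y(a)$. ∎

#### 5.2.4 Convergence

We first show that Algorithm 1 solves the relaxation to within a relative error. This is the counterpart of [1, Thm. 3].

**Theorem 3.** *On every instance with given rates and paths of at most $d$ edges, Algorithm 1 uses the $k$ rounds in (2) and returns $\bar Y\in\mathcal P$ with*
$$L(\bar Y)\ge(1-7\gamma)L^*.$$
*Rounding $\bar Y$ gives $\mathbb E[F(X)]\ge(1-7\gamma)\rho_d\,\mathrm{OPT}$.*

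*Proof.* Let $Y^*$ maximize $L$, and set $z_a=\min\{1,y^*(a)\}$. Consider one iteration. Write $\ell_a=\min\{2B,y(a)\}$, and let $s_a$ and $\tilde s_a=(1-\eta)s_a+\eta\ell_a$ be the old and new states. Define
$$\Phi=\sum_a\omega_a\phi(s_a),\qquad \tilde\Phi=\sum_a\omega_a\phi(\tilde s_a).$$

Both $s_a$ and $\ell_a$ lie in $[0,2B]$, so $|\tilde s_a-s_a|\le2B\eta=\gamma^2$. The function $\ln\phi'$ is $(1/\gamma)$-Lipschitz. Hence $\phi'(s_a)$ and $\phi'(\tilde s_a)$ are within a factor $e^\gamma$ of each other. Apply Lemma 4, and replace $\phi'(s_a)$ by $\phi'(\tilde s_a)$ on both sides. Since $1+3\gamma\le e^{3\gamma}$, this gives
$$\sum_a\omega_a\phi'(\tilde s_a)\ell_a\ge e^{-5\gamma}\sum_a\omega_a\phi'(\tilde s_a)z_a.\tag{4}$$

Note that $(1-\eta)(\tilde s_a-s_a)=\eta(\ell_a-\tilde s_a)$. Using concavity, then (4), then concavity again, we obtain
$$\begin{aligned}(1-\eta)(\tilde\Phi-\Phi)&\ge\eta\sum_a\omega_a\phi'(\tilde s_a)(\ell_a-\tilde s_a)\\&\ge\eta\sum_a\omega_a\phi'(\tilde s_a)(e^{-5\gamma}z_a-\tilde s_a)\\&\ge\eta\sum_a\omega_a\big(\phi(e^{-5\gamma}z_a)-\phi(\tilde s_a)\big)=\eta\big(e^{-5\gamma}L^*-\tilde\Phi\big).\end{aligned}$$
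Equivalently, $\tilde\Phi\ge(1-\eta)\Phi+\eta e^{-5\gamma}L^*$. Initially $\Phi=0$, and $(1-\eta)^J\le\gamma$. So the final value of $\Phi$ is at least $(1-\gamma)e^{-5\gamma}L^*$.

By induction, $s_a\le\bar y(a)$ after every iteration. Moreover, $\phi(s)\le(1+\gamma)\min\{1,s\}$. Therefore
$$L(\bar Y)\ge\frac{(1-\gamma)e^{-5\gamma}}{1+\gamma}L^*\ge(1-7\gamma)L^*.$$
The last claim follows from Lemma 1. ∎

**Unknown demand.** Given $\varepsilon\in(0,1)$, set $\gamma=\varepsilon/8$ and group the periods into epochs of $k$ periods. Each node counts the requests of each type that it issues. During epoch $j\ge2$, the network runs Algorithm 1 on the empirical rates of epochs $1,\dots,j-1$. Types that have not been observed are omitted. Each node then rounds its row by Lemma 1 and uses the result throughout epoch $j+1$. The allocation in the first two epochs is arbitrary.

The only global parameters that the nodes need are $d$ and $\varepsilon$. As in [1], the gain does not charge for loading a new allocation, which here happens once per epoch.

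**Theorem 4.** *Suppose that requests are Poisson and that paths have at most $d$ edges. Let $\varepsilon\in(0,1)$, and let $X^{(n)}\in\mathcal D_1$ be the allocation of the above algorithm in period $n$. Then, for all $n>2k$,*
$$\mathbb E[F(X^{(n)})]\ge(1-\varepsilon)\rho_d\,\mathrm{OPT}-\frac{12\,WS\ln N}{\varepsilon\,nT},$$
*where $k=O\big(\varepsilon^{-5}\log(2/\varepsilon)\cdot\log d/\log\log d\big)$.*

*Proof.* Period $n$ lies in some epoch $j\ge3$. Its allocation was computed from observations over a time $t=(j-2)kT\ge nT/3$. Let $\hat F$ be the gain under the corresponding empirical rates, and let $X^*$ maximize $F$. Applying Theorem 3 conditionally on the observations gives
$$\mathbb E[\hat F(X^{(n)})]\ge(1-7\gamma)\rho_d\,\mathbb E[\hat F(X^*)]=(1-7\gamma)\rho_d\,\mathrm{OPT}.\tag{5}$$

Fix $X\in\mathcal D_1$. Let $\sigma_r\in[0,W]$ be the cost that $X$ saves on one request of type $r$. The request counts are independent Poisson variables, so
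$$\mathbb E\big[(1+2\gamma)^{t\hat F(X)/W}\big]=\exp\Big(t\sum_r\lambda_r\big((1+2\gamma)^{\sigma_r/W}-1\big)\Big)\le\exp\Big(\frac{2\gamma tF(X)}W\Big).$$
Thus the variable
$$Z_X=\frac tW\Big(\ln(1+2\gamma)\,\hat F(X)-2\gamma F(X)\Big)$$
satisfies $\mathbb E[e^{Z_X}]\le1$. By Jensen's inequality,
$$\mathbb E\big[\max_XZ_X\big]\le\ln|\mathcal D_1|\le S\ln N.$$
This also bounds $\mathbb E[Z_{X^{(n)}}]$. Since $\ln(1+2\gamma)\ge2\gamma(1-\gamma)$, we get
$$\mathbb E[F(X^{(n)})]\ge(1-\gamma)\,\mathbb E[\hat F(X^{(n)})]-\frac{WS\ln N}{2\gamma t}.$$
Substituting (5), $\gamma=\varepsilon/8$ and $t\ge nT/3$ completes the proof. ∎

From $(1-1/d)^d\le e^{-1-1/(2d)}$ we have $\rho_d>1-1/e+1/(8d)$. So the choice $\varepsilon=1/(8d)$ gives a factor strictly greater than $1-1/e$, with $k$ polynomial in $d$ alone. Letting $n\to\infty$ then yields the guarantee of [1, Thm. 4].

To follow a changing demand, nodes can use only the counts of the most recent epoch. The same proof applies with $t=kT$. Each allocation is then good for the rates of the epoch in which they were measured, provided they were constant during that epoch, whatever happened earlier.

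### 5.3 The Cost of Measurement

The additive term in Theorem 4 is not caused by distributed operation. Any algorithm that must learn the rates incurs it in the worst case.

**Theorem 5.** *Let $S\ge1$, $N\ge2^{12}$ and $t>0$. Consider any algorithm, possibly centralized, that chooses an allocation after observing requests of unknown rates for time $t$. There is an instance with $S$ slots, $N$ items and $d=W=1$ on which*
$$\mathbb E[F(X)]\le\frac12\,\mathrm{OPT}-\frac{S\ln N}{36\,t}.$$

The proof is in Appendix B.

## 6 Conclusions

Once the demand has been measured, any fixed fraction less than one of $\rho_d\,\mathrm{OPT}$ can be attained in $\Theta(\log d/\log\log d)$ periods, and in general no faster. No bound independent of network size permits a ratio above $\rho_d$.

Our dependence on $\varepsilon$ is a large polynomial, and we have not evaluated the algorithm numerically. The optimal dependence on $\varepsilon$ remains open. It is also open whether the same time can be achieved when nodes keep state only per item, rather than per request type.

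## Appendix A: Proof of Theorem 2

We construct two instances that look the same locally. In one, caches can serve every request. In the other, they can serve little more than a $\rho_d$ fraction. Set
$$\gamma=\frac\varepsilon4,\quad g=2k+3,\quad D=\Big\lceil\frac{\ln d+2}{2\gamma^2}\Big\rceil,\quad n=\Big\lceil\frac{8(Dd^2)^g}{\gamma}\Big\rceil,\quad m=Dn.$$

In all instances below, the catalog is $\mathbb Z_d$ and every cache has one slot. A request $(i;v_1,\dots,v_d)$ has rate $1$. It visits the listed caches and then a source of its own, which has no free slots. Only edges leaving sources have nonzero weight, equal to $1$. The gain is thus the number of requests served by caches.

**The base instance.** Take $n$ caches. Draw $m$ requests, choosing each item and each entry $v_j$ independently and uniformly.

Fix an allocation in which a fraction $f_i$ of the caches store item $i$. By concavity, it serves a random request with probability
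$$\frac1d\sum_i\big(1-(1-f_i)^d\big)\le\rho_d.$$
By Hoeffding's inequality and a union bound, the probability that some allocation serves more than $(\rho_d+\gamma)m$ requests is at most $d^ne^{-2\gamma^2m}\le e^{-2n}<1/4$.

A *$j$-cycle* consists of $j$ distinct requests in cyclic order, with two distinct positions chosen in each. The cache at the second position of each request must equal the cache at the first position of the next. In particular, a $1$-cycle is a repeated cache within a request.

There are at most $(md^2)^j$ candidates for a $j$-cycle, and each occurs with probability $n^{-j}$. The expected number of cycles with $j\le g$ is therefore at most $2(Dd^2)^g\le\gamma n/4$. With probability at least $3/4$, there are at most $\gamma m$ of them.

Fix an outcome with both properties, and delete one request from each such cycle. The remaining instance has $m'\ge(1-\gamma)m$ requests, all with simple paths. No allocation serves more than a fraction
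$$\frac{\rho_d+\gamma}{1-\gamma}\le\rho_d+\varepsilon$$
of them. Its bipartite incidence graph of nodes and requests has no cycle of length at most $2g$.

**Two covers.** We define instances $I_0$ and $I_1$ on the caches $(v,h)$, where $v$ is a base cache and $h\in\mathbb Z_d$. For each base request $(i;v_1,\dots,v_d)$ and each $h\in\mathbb Z_d$, they contain the following request:
$$I_0:\ \big(i;(v_1,h),\dots,(v_d,h)\big),\qquad I_1:\ \big(i;(v_1,h+1),\dots,(v_d,h+d)\big).$$
Both instances have $dm'$ requests and $d(n+m')$ nodes. The latter is at most $C^k$ for a suitable $C=C(d,\varepsilon)$.

Instance $I_0$ consists of $d$ disjoint copies of the base, so its optimum is at most $(\rho_d+\varepsilon)dm'$. In $I_1$, storing item $h$ at every cache $(v,h)$ serves all requests, so its optimum is $dm'$.

**Indistinguishability.** Assign the identifiers $1,\dots,d(n+m')$ in uniformly random order in each instance. Whether a request is served after $k$ rounds depends only on its ball of radius $2k+3=g$ in the incidence graph, together with the identifiers and random bits in that ball.

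Dropping the coordinate $h$ defines a covering map from each incidence graph to that of the base. This map preserves items, positions, capacities, rates and weights. Balls of radius $g$ in the base are trees, so the map is an isomorphism on balls of that radius.

Requests of $I_0$ and $I_1$ that come from the same base request are therefore served with the same probability. Hence the expected gain on $I_1$ equals that on $I_0$, which is at most $(\rho_d+\varepsilon)dm'$. Some fixed assignment of identifiers to $I_1$ also satisfies this bound. ∎

## Appendix B: Proof of Theorem 5

Take $S$ caches with one slot each. Join each by an edge of weight $1$ to a source of all $N$ items. Set $\lambda=2\ln N/(9t)$. At each cache, one *popular* item is requested at rate $\lambda$, and every other item at rate $\lambda/4$. The popular items are chosen independently and uniformly. For every choice, $\mathrm{OPT}=S\lambda$.

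Fix a cache. Observations elsewhere are independent of its popular item, so we may treat them as internal randomness of the algorithm. Let $\mathbf P_0$ be the law under which all rates at this cache equal $\lambda/4$. Let $M_i$ be the likelihood ratio, with respect to $\mathbf P_0$, of the law under which item $i$ is popular. If $n_i$ requests for $i$ are observed, then $M_i=4^{n_i}e^{-3\lambda t/4}$. Hence
$$\mathbb E_0[M_i^2]=e^{9\lambda t/4}=\sqrt N.$$

Let $A_i$ be the event that the cache stores item $i$. By the Cauchy–Schwarz inequality, the probability that it stores its popular item is
$$\frac1N\sum_i\mathbb E_0[M_i\mathbf 1_{A_i}]\le\frac1N\Big(\sum_i\mathbb E_0[M_i^2]\Big)^{1/2}\Big(\sum_i\mathbf P_0[A_i]\Big)^{1/2}=N^{-1/4}\le\frac18.$$
The expected gain of each cache is therefore at most $\lambda/4+\lambda/8$. So for some fixed choice of popular items, the total expected gain is at most
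$$\frac{3S\lambda}8=\frac12\,\mathrm{OPT}-\frac{S\ln N}{36\,t}.\qquad∎$$
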